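# Approximations to Probability Distributions That Can Be Selected by Entropies Alone

Claude

*Autonomous unpublished manuscript*

The divergence of a distribution from a product approximation can be calculated from the entropies of its component distributions, and this makes the choice among such approximations inexpensive. This paper asks which other families of approximating distributions have the same property.

Suppose that each of $n$ variables takes at least three values. We prove that a closed family of positive distributions whose divergence is any function whatever of the $2^n-1$ entropies is a finite union of Bayesian networks, in which parentless variables may be held uniform. We also treat pairs of methods whose best approximations are analytic and algebraic in the data, as maximum entropy approximations are. If each method is sometimes the better, the entropies can tell which is better only when the difference of the divergences is an affine function of them. The first result fails if any variable is binary. A weaker classification holds in that case, provided the divergence and the entropies satisfy a polynomial equation.

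## I. INTRODUCTION

A system that stores an approximation to a high order distribution must first decide which approximation to store. Lewis (1959) found that for product approximations the decision requires very little data. The closeness of each one is a sum and difference of entropies, so one number for each component distribution is enough, and the tables themselves need not be kept while the choice is made. Chow and Liu (1968) built their tree algorithm on this property, and it holds for every Bayesian network (Studený, 2005).

One would like the same economy for other approximations, such as the maximum entropy extension of all second order components, or a model with hidden variables. We might be willing to use the entropies of all subsets of the variables and to combine them by an arbitrarily complicated rule. We might also settle for learning only which of two approximations is better.

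We shall show that, when every variable takes at least three values, these concessions gain nothing. If the closeness of a family of approximations is determined by the entropies in any manner, the family is a finite union of Bayesian networks (Theorem 3). No smoothness, dimension, or independence structure is assumed of the family. For a class of methods that includes maximum entropy, even one nontrivial comparison with a network cannot be made from the entropies, unless the method is itself a network (Theorem 2). Both results come from the fact that the distributions sharing the entropies of a given regular distribution satisfy no polynomial equation (Theorem 1). Binary variables are a true exception and are treated in Section VII.

The converse results known to us restrict either the family or the formula. Geiger, Meek, and Sturmfels (2006) showed that an undirected graphical model has a rational best approximation only if it is decomposable. Huh (2014) and Duarte, Marigliano, and Sturmfels (2021) described all families with a rational best approximation. They assume a formula for the approximating distribution, whereas Theorem 3 assumes only that one number depends on certain others. Hu and Evans (2022) gave linear entropy scores for many ancestral graph models, as substitutes for the likelihood. James and Crutchfield (2017) exhibited two distributions with the same entropies whose second order maximum entropy extensions have different entropies. Theorem 2 shows that, for our alphabets, this happens near every regular distribution and for every nondecomposable choice of components.

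## II. APPROXIMATING FAMILIES AND THEIR CLOSENESS

Let $N=\{1,\dots,n\}$, let the variable $x_i$ take $r_i\ge2$ values, and let $X$ be the set of sequences $x=(x_1,\dots,x_n)$. The strictly positive distributions on $X$ form an open simplex $\Delta$ of dimension $d=|X|-1$. For nonempty $A\subseteq N$, write $P_A$ for the component distribution of $x_A$ and $H_A$ for its entropy. The vector of these $\nu=2^n-1$ entropies is $h(P)$. Logarithms are natural, and "analytic" means real analytic.

By a *family* we mean any nonempty set $M\subseteq\Delta$ that is closed in $\Delta$. Define

$$L_M(P)=\min_{Q\in M}\Big[-\sum_x P(x)\log Q(x)\Big],\qquad D_M(P)=L_M(P)-H_N(P).$$

The minimum is attained, since the bracket tends to infinity as $Q$ approaches the boundary. A minimizing $Q$ is a *best approximation* to $P$. The number $D_M(P)$ is its closeness in the sense of Lewis, that is, its Kullback–Leibler divergence. The family $M$ is the zero set of $D_M$.

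As a minimum of linear functions, $L_M$ is concave. It is therefore continuous, and differentiable almost everywhere. Suppose that at some $P$ its differential is $\sum_A c_A\,dH_A$. Then every best approximation to $P$ is given by

$$\log Q(x)=\sum_A c_A\,[\log P_A(x_A)+H_A(P)]-L_M(P).\tag{1}$$

Indeed, the linear function defined by $Q$ touches $L_M$ from above at $P$, and so has the same differential. For displacements $\delta$ of sum zero,

$$dH_A(\delta)=-\sum_x\delta(x)\log P_A(x_A).$$

Hence $\log Q-\sum c_A\log P_A$ does not depend on $x$, and averaging under $P$ gives its value.

A *network* $G$ is an acyclic directed graph on $N$, together with a set $F$ of parentless nodes, called *flat*. Write $\mathrm{pa}(i)$ for the parents of $i$, and put $\mathrm{fa}(i)=\mathrm{pa}(i)\cup\{i\}$. The *network family* $M_G$ consists of the distributions

$$Q(x)=\prod_{i\in F}\frac1{r_i}\ \prod_{i\notin F}\theta_i(x_i\mid x_{\mathrm{pa}(i)}),$$

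where the $\theta_i$ are positive conditional tables. These tables are coordinates on $M_G$. The best approximation $P^G$ is obtained by using the conditional tables of $P$. With $H_\emptyset=0$,

$$L_G(P)=\sum_{i\in F}\log r_i+\sum_{i\notin F}\big(H_{\mathrm{fa}(i)}-H_{\mathrm{pa}(i)}\big).\tag{2}$$

Here $L_G$ and $D_G$ stand for $L_{M_G}$ and $D_{M_G}$. Note that $\Delta$ itself is a network family.

We shall also use the usual decomposition into interactions. Let $E_A$ be the space of functions that depend only on $x_A$ and sum to zero over each $x_i$ with $i\in A$. Its dimension is $\prod_{i\in A}(r_i-1)$. The $E_A$ and the constants form an orthogonal decomposition of the functions on $X$.

## III. PRODUCTS THAT ALWAYS SUM TO ONE

Equation (1) leads to products of powers of component distributions, so we first determine when such a product is always a distribution. The combinatorial part of the argument follows Studený and Haws (2011), who characterized networks as the lattice points of a polyhedron whose inequalities include (3). The function $m$ below is essentially the characteristic imset of Studený, Hemmecke, and Lindner (2010).

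**Lemma 1.** *Let $\lambda>0$ and let the $c_A$ be real. If $\lambda\prod_A P_A(x_A)^{c_A}$ sums to one over $x$ for every $P\in\Delta$, then it equals $P^G(x)$ for some network $G$.*

*Proof.* For nonempty $S$ put $m(S)=\sum_{A\supseteq S}c_A$. Take $P=(1+tu)/|X|$ with $0\ne u\in E_S$. The sum is then a constant multiple of $\sum_x(1+tu(x))^{m(S)}$. Its second derivative at $t=0$ must vanish, so $m(S)$ is $0$ or $1$. By Möbius inversion, the $c_A$ are integers.

Next let $\mathcal U$ be a collection of nonempty sets closed under supersets, and fix a sequence $x^0$. Give $x$ the weight $t$ if $\{i:x_i=x_i^0\}\in\mathcal U$ and the weight $1$ otherwise, and normalize. As $t\to0$, $P_A(x_A^0)$ is of order $t$ for $A\in\mathcal U$ and of order $1$ for other $A$. The term of the sum at $x^0$ is at most one, so

$$\sum_{A\in\mathcal U}c_A\ge0.\tag{3}$$

By (3) and Hall's marriage theorem, the factors $P_B$ in the denominator can be matched with distinct factors $P_A$ in the numerator so that $A\supseteq B$. The chain rule then expresses the product as $\lambda$ times factors of the form $P(x_i\mid x_B)$. The number of factors for the variable $i$ is $m(\{i\})\le1$. This defines a directed graph, and we declare flat the nodes that have no factor. Taking $P$ uniform shows that $\lambda=\prod_{i\in F}1/r_i$.

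Suppose the graph has a directed cycle with node set $C$. Let the variables outside $C$ be uniform and independent of one another and of $x_C$. Let the distribution of $x_C$ approach one that gives probability $\frac12$ to each of $00\cdots0$ and $11\cdots1$. At these two values of $x_C$, the factors for $i\in C$ tend to $1$, and every other node contributes $1/r_i$. These terms alone have a sum tending to $2$, which is impossible. ∎

## IV. DISTRIBUTIONS HAVING THE SAME ENTROPIES

We now examine the level sets of $h$. The tool is the following theorem of Ax (1971, Theorem 3).

> Let $y_1,\dots,y_k$ be analytic functions on a ball. Suppose they are linearly independent over $\mathbb Q$ modulo constants, and that their Jacobian has generic rank $s$. Then the field generated over $\mathbb R$ by the $y_t$ and the $e^{y_t}$ has transcendence degree at least $k+s$.

A *ball* in a manifold will always mean an analytic coordinate ball.

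**Lemma 2.** *Let $S$ be an affine space of dimension $m\ge2$, and let $W\subset S$ be a ball of dimension $m-1$ consisting of positive probability vectors of equal entropy. Then no nonzero polynomial on $S$ vanishes on $W$.*

*Proof.* Suppose one does. The coordinates $p_\sigma$, as functions on $W$, then generate a field of transcendence degree at most $m-1$. Among their logarithms choose a basis $z_1,\dots,z_k$ over $\mathbb Q$ modulo constants, and write

$$\log p_\sigma=\kappa_\sigma+\sum_t a_{\sigma t}z_t.$$

The Jacobian of the $z_t$ has rank $m-1$. By Ax's theorem, the $z_t$ are algebraically independent over $\mathbb R(p)$. The constancy of $\sum p_\sigma\log p_\sigma$ is a linear relation among them, so its coefficients $\sum_\sigma a_{\sigma t}p_\sigma$ vanish on $W$. For any two points $p,p'$ of $W$ it follows that

$$\sum_\sigma(p_\sigma-p'_\sigma)(\log p_\sigma-\log p'_\sigma)=\sum_t(z_t-z'_t)\sum_\sigma a_{\sigma t}(p_\sigma-p'_\sigma)=0.$$

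This forces $p=p'$, whereas $W$ has positive dimension. ∎

Use as coordinates on $\Delta$ the components $e_A\in E_A$ of $P=1/|X|+\sum_Ae_A$. The entropy $H_A$ depends only on the $e_B$ with $B\subseteq A$. Its gradient with respect to $e_A$ is $-\eta_A$, where $\eta_A(P)$ is the projection of $\log P_A(x_A)$ on $E_A$. (These are the multivariate logistic parameters of Glonek and McCullagh, 1995.)

Call $P$ *regular* if every $\eta_A(P)$ is nonzero. At a regular point the Jacobian of $h$ is block triangular and has rank $\nu$.

The Hessian of $H_A$ with respect to $e_A$ is negative definite, so the equation $\eta_A=0$ defines a submanifold of codimension $\dim E_A$. If all $r_i\ge3$, this codimension is at least two. The regular points then form a connected open set of full measure.

**Theorem 1.** *Suppose all $r_i\ge3$, and let $P_0$ be regular. A polynomial on $\Delta$ that vanishes at all $P$ near $P_0$ with $h(P)=h(P_0)$ is identically zero.*

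For $n=1$ this is the nonalgebraic character of entropy level sets, which Blakaj and Wolf (2023) proved by a different method.

*Proof.* List the nonempty sets as $A_1,\dots,A_\nu$ in order of increasing size, and write $e_k$ for $e_{A_k}$. Let $V_k$ be the set of $(e_1,\dots,e_k)$ at which the first $k$ entropies have their values at $P_0$. We show by induction that a polynomial $g(e_1,\dots,e_k)$ vanishing on $V_k$ near the base point is zero. The case $k=0$ is trivial.

Fix $e'\in V_{k-1}$ close to the base point. Since $\eta_{A_k}(P_0)\ne0$, the implicit function theorem shows that the nearby $e_k$ with $(e',e_k)\in V_k$ form a nonempty analytic hypersurface. With $e'$ fixed, $P_{A_k}$ is an injective affine function of $e_k$, and $\dim E_{A_k}\ge2$. Lemma 2 therefore gives $g(e',\cdot)=0$. Thus the coefficients of $g$, regarded as a polynomial in $e_k$, vanish on $V_{k-1}$ near the base point. By induction they are zero. ∎

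A consequence will be used twice. Let $f$ be analytic on $\Delta$ and algebraic over the field of rational functions, and suppose $f$ vanishes on such a piece of a level set. Then $f$ is identically zero. Otherwise the constant term of its minimal equation, with denominators cleared, would be a nonzero polynomial vanishing wherever $f$ does.

Call a pair $j=(A,x_A)$ a *cell* of $A$, and put $p_j=P_A(x_A)$ and $\ell_j=\log p_j$. Let $J$ be the total number of cells. The $p_j$ are nonconstant and pairwise nonproportional on $\Delta$. We shall consider these functions on two kinds of balls $V$:

(i) an open ball in $\Delta$, the alphabets being arbitrary;

(ii) a ball about a regular point in its level set, all $r_i$ being at least $3$.

In either case let $K_0$ be the field generated over $\mathbb R$ by the functions $P(x)$ on $V$, and let $K=K_0(\ell_1,\dots,\ell_J)$.

In case (i) call all the $\ell_j$ *free*. In case (ii) choose one cell $j(A)$ of each $A$, and call the other $J-\nu$ logarithms free. The constancy of $H_A$ expresses $\ell_{j(A)}$ over $K_0$ in terms of the free logarithms of $A$. In both cases, then, $K$ is generated over $K_0$ by $J+\dim V-d$ free logarithms.

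**Lemma 3.** *On $V$ the $\ell_j$ are linearly independent over $\mathbb Q$ modulo constants. Let $z_1,\dots,z_k$, with $k\ge0$, be analytic functions that extend this independent list.*

*(a) If all the $z_t$ are algebraic over $K$, then the free logarithms and the $e^{z_t}$ are algebraically independent over $K_0$.*

*(b) If all the $e^{z_t}$ are algebraic over $K$, then the free logarithms and the $z_t$ are algebraically independent over $K_0$.*

*Proof.* No nonzero polynomial vanishes on $V$; in case (ii) this is Theorem 1. Hence $K_0$ has transcendence degree $d$. Moreover, a multiplicative relation among the $p_j$ on $V$ would hold identically, which unique factorization forbids.

Ax's theorem now shows that $K(z,e^z)$ has transcendence degree at least $J+k+\dim V-d$ over $K_0$. This field is algebraic over the field generated over $K_0$ by the functions named in (a) or (b), and these functions are exactly that many. ∎

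## V. CHOOSING BETWEEN TWO APPROXIMATIONS

The difference between the closenesses of two approximations is the average logarithm of their ratio. The next lemma describes the algebraic ratios for which this average is constant on a level set.

**Lemma 4.** *Let $V$ be of kind (ii). For each $x$, let $q_x$ be a positive analytic function on $\Delta$ that is algebraic over the rational functions. If $\sum_xP(x)\log q_x(P)$ is constant on $V$, then there are $\lambda>0$ and rational $c_A$ such that*

$$q_x(P)=\lambda\prod_AP_A(x_A)^{c_A}\qquad\text{for all }x\text{ and all }P\in\Delta.$$

*Proof.* Extend the $\ell_j$ by functions $z_t$, chosen among the $\log q_x$, to a basis over $\mathbb Q$ modulo constants for all these logarithms on $V$. Then

$$\log q_x=\kappa_x+\sum_ja_{xj}\ell_j+\sum_tb_{xt}z_t$$

with rational $a_{xj}$ and $b_{xt}$. Introduce the linear forms $\alpha_j=\sum_xa_{xj}P(x)$ and $\beta_t=\sum_xb_{xt}P(x)$. By hypothesis,

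$$\sum_x\kappa_xP(x)+\sum_j\alpha_j\ell_j+\sum_t\beta_tz_t$$

is constant on $V$. Eliminate the $\ell_{j(A)}$ and apply Lemma 3(b). This gives

$$\beta_t=0,\qquad \alpha_j\,p_{j(A)}=\alpha_{j(A)}\,p_j\quad\text{for every cell }j\text{ of }A.$$

By Theorem 1 these equations hold on $\Delta$, and hence as identities between homogeneous forms.

The first equation shows that there are no $z_t$. In the second, the linear forms $p_j$ and $p_{j(A)}$ are nonproportional for $j\ne j(A)$. Therefore $\alpha_j=c_Ap_j$ for all cells of $A$, with one rational constant $c_A$. On $V$ we thus have

$$\log q_x=\kappa_x+\sum_Ac_A\log P_A(x_A).$$

It follows that $\sum\kappa_xP(x)$ is constant on $V$, and therefore on $\Delta$, so the $\kappa_x$ are all equal. The required formula holds on $V$. It extends to $\Delta$ by the consequence of Theorem 1 noted above. ∎

Call a family *algebraic* if the best approximation $Q_P$ is unique for each $P$, and each $Q_P(x)$ is analytic on $\Delta$ and algebraic over the rational functions. Network families are algebraic.

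So are the families behind maximum entropy approximation. Let $\mathcal A$ be a list of subsets, and let $M_{\mathcal A}$ consist of the distributions whose logarithm is a sum of functions of the $x_A$, $A\in\mathcal A$. The best approximation in $M_{\mathcal A}$ is the maximum entropy extension of the components $P_A$, $A\in\mathcal A$ (Lauritzen, 1996, Chapter 4). It is the unique positive solution of a system of polynomial equations, and it is analytic by the inverse function theorem.

In the following result, the number $t$ may be regarded as the price of the extra storage that one of the two approximations requires.

**Theorem 2.** *Suppose all $r_i\ge3$. Let $M$ and $M'$ be algebraic families, and put $f=D_M-D_{M'}$. Assume either of the following:*

*(a) $f$ is constant on a neighborhood of one regular point in its level set of $h$;*

*(b) for some $t$, the function $f$ takes values on both sides of $t$, and $h(P)$ determines whether $f(P)<t$.*

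*Then $f$ is an affine function of the entropies throughout $\Delta$. If $M'$ is a network family, so is $M$.*

*Proof.* We first show that (b) implies (a). The regular points are connected and dense, so the set $\{f<t\}$ has a regular boundary point $P_0$. Take local coordinates $(h,w)$ in a box about $P_0$. In this box, membership of $\{f<t\}$ depends only on $h$, and hence so does membership of its boundary. Therefore $f=t$ on the level set near $P_0$.

Assume (a), and apply Lemma 4 to $q_x=Q'_P(x)/Q_P(x)$, for which $f=\sum P(x)\log q_x$. We obtain $f=\log\lambda-\sum c_AH_A$ on $\Delta$.

If $M'$ is a network family, then $Q_P(x)=Q'_P(x)/q_x$ is a constant times a product of powers of components, and it always sums to one. By Lemma 1, $Q_P=P^G$ for a fixed network $G$. Hence $M=M_G$. ∎

## VI. FAMILIES WHOSE CLOSENESS IS A FUNCTION OF THE ENTROPIES

We now drop every assumption on the family except that it is closed. The best approximation is no longer known to be algebraic, but the requirement that it sum to one will make it so.

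**Lemma 5.** *Let $V$ be of kind (i) or (ii). Let the functions $y_x$ be analytic on $V$ and algebraic over $K$, with $\sum_xe^{y_x}=1$. Then each $y_x$ is a constant plus a rational combination of the $\ell_j$.*

*Proof.* Extend the $\ell_j$ by functions $z_t$, chosen among the $y_x$, to a basis over $\mathbb Q$ modulo constants. For a suitable integer $D$, each $e^{y_x}$ is a Laurent monomial in the $e^{z_t/D}$, multiplied by a positive function that is algebraic over $K_0$.

By Lemma 3(a), the $e^{z_t/D}$ are algebraically independent over the field generated by $K_0$ and these coefficients. Thus $\sum e^{y_x}=1$ is an identity of Laurent polynomials. Positive coefficients cannot cancel, so every monomial is trivial, and there are no $z_t$. ∎

This will show that the best approximation is given by some network at each point. To pass from pieces of networks to whole networks, we need to know that one network family cannot cut another in two.

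**Lemma 6.** *Suppose all $r_i\ge3$. If $M_G\not\subseteq M_{G'}$, then the semialgebraic set $M_G\cap M_{G'}$ has codimension at least two in $M_G$.*

*Proof.* The family $M_{G'}$ is defined by statements of the forms "$x_i$ is uniform" and "$x_a$ is independent of $x_b$ given $x_C$" (Lauritzen, 1996, Chapter 3). One of these fails somewhere on $M_G$.

Suppose it is of the first form. Then $i$ is not flat in $G$. With the other tables fixed, the distribution of $x_i$ is an affine function of $\theta_i$ of rank $r_i-1\ge2$, and the assertion follows.

Suppose it is of the second form. By the $d$-separation theorem (Geiger, Verma, and Pearl, 1990), $G$ contains a connecting path from $a$ to $b$. This means that each *collider*, a node entered by both of its path edges, is in $C$ or has a descendant in $C$, and that no other node of the path is in $C$. Take such a path with the fewest colliders. From each collider choose a directed path, its *tail*, that ends on first reaching $C$.

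The tails meet neither the rest of the path nor each other:

- If a tail first returned to the path at $v$, it could replace the stretch between its collider and $v$. This removes that collider. Since $G$ is acyclic, it turns $v$ into a new collider only if the stretch contained a second one.
- If two tails first met at $v$, going down one and back up the other would replace at least two colliders by one.

In either case we would have a connecting path with fewer colliders.

Call the nodes of the path and tails *active*, and consider only the edges of the path and tails. Identify three values of each variable with $\mathbb Z_3$, and read every other value as $0$. For the active nodes that are not flat, define *base tables* as follows:

- a node with no incoming edge is uniform on $\mathbb Z_3$;
- a node with one incoming edge copies the reading of its parent;
- a collider takes the difference of the readings of its two parents.

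Let $B$ be the $3\times3$ matrix of probabilities $Q(x_a=s,\ x_b=t,\ x_C=0)$, where $s,t\in\mathbb Z_3$. Under the base tables, the event $x_C=0$ forces all noncolliders of the path to have the same reading. Hence $B$ is diagonal and nonsingular, whatever positive tables are used at the inactive nodes.

Now let each table range over the linear space of real arrays whose sums over $x_i$ are equal for all values of the parents. The independence statement is the vanishing of the $2\times2$ minors of the matrices $Q(x_a,x_b,x_C)$, one matrix for each value of $x_C$. These minors are homogeneous in each table, and so is their greatest common divisor $g$. Their common zeros outside $\{g=0\}$ have codimension at least two, and by homogeneity this remains true when the tables are normalized. It is enough to show that $g$ has no zero at positive tables.

Fix an active node $i$ that is not flat. Make the inactive tables uniform, and use base tables at the other active nodes. At $i$, add to the base rule an independent noise in $\mathbb Z_3$ with weights $w=(w_0,w_1,w_2)$. If $i$ has no incoming edge, use $w$ as its table. In either case the table is linear in $w$.

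If $i$ has no incoming edge, then $B$ is $\mathrm{diag}(w)$, up to positive factors on rows and columns. Otherwise the noise separates the noncolliders into a group reading $s$ and a group reading $t$. Then $B$ is the circulant $(w_{\pm(s-t)})$, again up to such factors. In both cases the complex $w$ for which $B$ has rank at most one form three lines in $\mathbb C^3$. But a form of positive degree on $\mathbb C^3$, or the zero form, vanishes on a set of dimension at least two. So $g$ has degree zero in $\theta_i$.

Thus $g$ does not involve the active tables. Given any positive tables, we may replace the active ones by base tables without changing $g$. Some minor is then nonzero, so $g\ne0$. ∎

**Theorem 3.** *Suppose all $r_i\ge3$, and let $M$ be any family. Then $D_M(P)$ depends only on $h(P)$ if and only if $M$ is a finite union of network families. If $L_M$ depends only on the entropies of sets of at most $k$ variables, the networks can be chosen with at most $k-1$ parents at each node.*

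*Proof.* For a finite union, $D_M$ is the least of the corresponding $D_G$, which is a function of $h$ by (2).

Conversely, suppose $L_M=\Phi(h)$. Let $P_0$ be a regular point at which $L_M$ is differentiable; almost every point is of this kind. In local coordinates $(h,w)$ we see that $\Phi$ is differentiable at $h(P_0)$. Hence $dL_M=\sum c_A\,dH_A$, with the same constants $c_A$, at every point of a ball $V$ about $P_0$ in its level set.

By (1), the logarithms $y_x$ of the best approximation are, on $V$, constants plus fixed real combinations of the $\ell_j$. Lemma 5 gives

$$e^{y_x}=e^{\kappa_x}\prod_jp_j^{a_{xj}}\quad\text{on }V,$$

with rational exponents. The right side defines a positive analytic algebraic function $q_x$ on all of $\Delta$.

On $V$ the sum $\sum P(x)\log q_x$ equals the constant $-L_M$. Lemma 4 therefore gives $q_x=\lambda\prod P_A(x_A)^{c'_A}$ on $\Delta$. The identity $\sum q_x=1$ extends from $V$ to $\Delta$ by the consequence of Theorem 1. By Lemma 1, $P_0^G$ is the best approximation to $P_0$ for some network $G$.

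For each network put

$$U_G=\{P:\ P^G\in M\text{ and }D_M(P)=D_G(P)\}.$$

These finitely many closed sets cover almost all of $\Delta$, and so cover all of it. Let $\mathcal G$ consist of the networks for which $U_G$ has an interior point. The other $U_G$ are nowhere dense, so the $U_G$ with $G\in\mathcal G$ already cover $\Delta$. Since $M$ is the zero set of $D_M$, it is contained in the union of the $M_G$ with $G\in\mathcal G$.

It remains to show that $M_G\subseteq M$ whenever $M_G$ is maximal among these families. Let $Y$ be what is left of $M_G$ after removing the families $M_{G'}\ne M_G$ with $G'\in\mathcal G$. By Lemma 6, $Y$ is connected and dense in $M_G$. The set $M\cap Y$ is closed in $Y$, and we show that it is nonempty and open.

The removed set lies in a proper algebraic subset of $M_G$. Its inverse image under the analytic surjection $P\mapsto P^G$ therefore has no interior, and cannot contain $U_G$. So $M\cap Y$ is nonempty.

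At a point of $M\cap Y$ we have $D_M=0<D_{G'}$ for every removed family. The inequalities $D_M<D_{G'}$ persist nearby. A nearby point $P\in Y$ can thus lie only in a set $U_{G''}$, $G''\in\mathcal G$, with $M_{G''}=M_G$. Hence $D_M(P)=D_G(P)=0$, and $M\cap Y$ is open in $Y$.

We conclude that $Y\subseteq M$, and by closure $M_G\subseteq M$.

For the last assertion, let $G\in\mathcal G$. The entropies are independent coordinates near a regular interior point of $U_G$. So in (2) the total coefficient of $H_A$ vanishes whenever $|A|>k$. A largest set $\mathrm{fa}(i)$ with $i\notin F$ has a positive coefficient, and thus has at most $k$ elements. ∎

## VII. BINARY VARIABLES

The restriction on the alphabets in Theorem 3 cannot be removed. Suppose $x_1$ is binary, and let $M$ consist of all $Q$ with $\frac13\le Q(x_1=0)\le\frac23$. The best approximation alters only the distribution of $x_1$. Hence $D_M$ depends only on $|P(x_1=0)-\frac12|$, which is determined by the entropy of $x_1$. Yet $M$ is not a finite union of network families. It has interior points and is not $\Delta$, while every network family other than $\Delta$ has empty interior.

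Such examples exist because the entropy of a binary variable nearly determines its distribution. They disappear if the rule for combining the entropies is algebraic.

**Theorem 4.** *Let all $r_i\ge2$, and let $M$ be any family. Suppose $D_M$ and the entropies satisfy a nonzero polynomial equation with real coefficients throughout $\Delta$. Then every $P$ has a best approximation of the form $P^G$, where $G$ may depend on $P$. If $D_M$ is also analytic, then $M$ is a single network family.*

*Proof.* Write the equation as $R(h,L)=0$, where $L=L_M$ and $R$ has no repeated factor. Denote the partial derivatives of $R$ by $R_A$ and $R_L$.

On an open ball, the $H_A$ are nonzero linear forms over $K_0$ in disjoint groups of the $\ell_j$. By Lemma 3 they are algebraically independent over $K_0$. Consequently $R$ involves $L$, and the resultant of $R$ and $R_L$ with respect to $L$ is nonzero at $h(P)$ for almost every $P$.

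On a small open ball $V$ about such a point, continuity and the implicit function theorem show that $L$ is analytic, with

$$dL=\sum c_A\,dH_A,\qquad c_A=-R_A/R_L.$$

The $c_A$ are algebraic over $\mathbb R(h)$. By (1), the logarithms $y_x$ of the best approximation are algebraic over $K$, so Lemma 5 applies. It gives

$$L=-\sum_xP(x)y_x=\alpha_0+\sum_j\alpha_j\ell_j,\qquad \alpha_0,\alpha_j\in K_0.$$

The $\ell_j$ are independent indeterminates over $K_0$, so we may differentiate $R(h,L)=0$ formally with respect to $\ell_j$. For a cell $j$ of $A$ this yields $c_A=-\alpha_j/p_j\in K_0$. If $c_A$ were not constant, its algebraic dependence on $h$ would be a nontrivial relation among the entropies over $K_0$. Hence every $c_A$ is constant on $V$, and so is $L-\sum c_AH_A$.

By (1), the best approximation on $V$ is $\lambda\prod P_A(x_A)^{c_A}$ with constant $\lambda$. Its sum is one on $V$, and by analytic continuation on $\Delta$. Lemma 1 shows that it is $P^G$. As before, the closed sets $U_G$ cover $\Delta$.

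One of these sets has an interior point. If $D_M$ is analytic, it follows that $D_M=D_G$ everywhere, so $M=M_G$. ∎

We have not determined all binary families whose closeness is an arbitrary function of the entropies, nor whether Theorem 2(b) has a binary counterpart. Theorems 1 to 3 do apply to binary sequences when the digits are grouped into blocks of two or more, each block being treated as one variable.

*Example 1. Maximum entropy.* The family $M_{\mathcal A}$ is a network family only if $\mathcal A$ is decomposable. To see this, compare tangent spaces at the uniform distribution. For $M_{\mathcal A}$ the tangent space is the sum of the $E_S$ with $S$ contained in a member of $\mathcal A$. For $M_G$ it is the sum of the $E_S$ with $i\in S\subseteq\mathrm{fa}(i)$ for some $i\notin F$.

If these agree, then each nonempty $\mathrm{pa}(i)$ lies in $\mathrm{fa}(i')$ for some $i'\in\mathrm{pa}(i)\setminus F$. Listed in the order of the graph, the sets $\mathrm{fa}(i)$ with $i\notin F$ then have the running intersection property, which is decomposability.

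Now let $\mathcal A$ be nondecomposable and all $r_i\ge3$. Theorem 2(a), with $M'=\Delta$, shows that arbitrarily near every regular $P$ there is a distribution with exactly the same $2^n-1$ entropies whose maximum entropy extension has a different entropy.

*Example 2. Three ternary variables.* Compare the maximum entropy extension of all three second order components with the product

$$P(x_1)\,P(x_2)\,P(x_3\mid x_1,x_2).$$

Neither family contains the other, so each approximation is sometimes the better. By Theorem 2(b), no rule based on the seven entropies can always say which.

*Example 3. Second order entropies.* Let all $r_i\ge3$, and suppose $L_M$ can be calculated in any manner from the entropies of single variables and pairs. By Theorem 3 with $k=2$, every member of $M$ is a tree distribution. Therefore the tree of Chow and Liu is at least as close to $P$ as the best member of $M$, for every $P$ and every such family.
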